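\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathcal{S}_N}
\newcommand{\oX}{\overline{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Optimal Dimension Exponent for Strong Approximation of Matrix SDEs
with Sobolev Drift and Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free stochastic differential equations are simulated by running the free
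Euler--Maruyama method (fEMM) on symmetric $N\times N$ matrices. We determine how
the worst-case cost of strong approximation grows with $N$ when the noise is
additive and the drift is bounded with derivative in $L^p(\R)$, $1<p<\infty$. Put
$\kappa=1/(2p-1)$. For every such drift and every initial matrix, fEMM reaches any
fixed accuracy with $\exp(CN^{\kappa})$ steps. The exponent $\kappa$ is optimal
among all methods based on point evaluations of the Brownian motion, including
adaptive and randomized ones. For each $p$ we construct a drift in this class,
smooth except at one point, and bounded initial matrices with convergent spectral
distributions, for which $\exp(N^{\kappa}/\log^3N)$ evaluations leave an error of
order one with probability tending to one. In this example the limits
$N\to\infty$ and $\Delta t\to0$ of the strong error do not commute.
\end{abstract}

\noindent{\small\textbf{AMS Codes } 46L54, 60B20, 60H10, 65C30, 65Y20}

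\section{Introduction}

Free stochastic differential equations (fSDEs) describe diffusions of large random
matrices (\cite{BS98}, \cite{BS01}, \cite{Kargin}). The basic example is
$dX_t=a(X_t)dt+dW_t$, where $W$ is a free Brownian motion and the real function
$a$ acts by functional calculus. On a computer it is replaced by its matrix model
\begin{equation}\label{eq:sde}
  dX^N_t=a(X^N_t)\,dt+dW^N_t ,
\end{equation}
where $W^N$ is a Brownian motion on the real symmetric $N\times N$ matrices.

The numerical analysis of fSDEs was begun by Schl\"uchtermann and Wibmer
\cite{SW}. They introduced the free Euler--Maruyama method (fEMM), obtained strong
order $\frac12$ for Lipschitz coefficients, and discussed the interchange of the
limits $N\to\infty$ and $\Delta t\to0$. Theta methods were studied in
\cite{NWYZ}, Milstein-type methods in \cite{WS}, and a positivity preserving
method for the free Cox--Ingersoll--Ross equation in \cite{NPWYZ}. Wei and Yin
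\cite{WY} proved convergence of the matrix model to the fSDE for locally operator
Lipschitz coefficients under growth conditions. If $a$ is Lipschitz, Gronwall's
inequality bounds the strong error of fEMM for \eqref{eq:sde} uniformly in $N$, so
the step size can be chosen without regard to the matrix size.

For fixed $N$ the Lipschitz condition is not needed, because the noise in
\eqref{eq:sde} is non-degenerate. A bounded measurable drift already gives a
unique strong solution \cite{Ver}, and the Euler scheme converges to it \cite{GK}
at a polynomial rate (\cite{DGL}, and \cite{NS} for scalar Sobolev drifts). The
constants in these results depend on the dimension and on the strength of the
noise. Since fSDEs concern large $N$, the usefulness of this regularization by
noise is decided by how the constants grow.

This paper answers that question for bounded drifts with $a'\in L^p(\R)$,
$1<p<\infty$. With
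\[
  \kappa=\frac1{2p-1},\qquad \gamma=1-\frac1p ,
\]
we prove the following two statements.
\begin{itemize}
\item For every such drift and every initial matrix, the strong error of fEMM on
$[0,T]$ is at most $C\exp(CTN^\kappa)\Delta t^{\gamma/2}$ (Theorem \ref{thm:upper}).
\item There are one such drift, independent of $N$, and a bounded sequence of
deterministic initial matrices for which every method that evaluates $W^N$ at no
more than $\exp(N^\kappa/\log^3N)$ time points has a strong error bounded away
from zero as $N\to\infty$ (Theorem \ref{thm:lower}).
\end{itemize}
So the worst-case cost of a fixed accuracy is $\exp(N^{\kappa+o(1)})$, and fEMM
attains it. The cost is superpolynomial in $N$ for every finite $p$, whereas for
Lipschitz drifts the number of steps does not depend on $N$.

The exponent has a simple meaning. On an interval of length $L$ the drift can have
slope $L^{-1/p}$, and it can then hold about $NL^{2-1/p}$ eigenvalues together
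against their repulsion. The shortest interval that holds any eigenvalues has
length about $N^{-p/(2p-1)}$, and there the slope is $N^\kappa$. We show that a few
neighbouring groups of eigenvalues make the eigenspaces of two solutions separate
at this exponential rate, up to logarithms, and that no drift in the class can
separate solutions faster.

For the upper bound we control difference quotients by a maximal function, as in
\cite{CDL}, and absorb that function in a matrix-valued weight, in the spirit of
Khas'minskii's lemma \cite{Kh}. The main step is an estimate of Wegner type for
the non-Gaussian matrix $X^N_t$. It combines spectral averaging \cite{SiWo} with
the coupling behind Wang's shift Harnack inequality \cite{Wang}, applied in a rank
one direction. For related estimates in the Gaussian case see \cite{APSSS}.

For the lower bound we compare solutions whose noises agree at all observed times.
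This is a standard device, see \cite{MGY}, and see \cite{JMY} for equations with
degenerate noise that can only be approximated arbitrarily slowly. Evolution
equations for eigenvector overlaps appear in \cite{ABB} and \cite{BY}. The transfer
of an error from small to large scales in finite time goes back to Lorenz
\cite{Lorenz}, and an explosive separation estimate was recently used for SDEs with
distributional drift in \cite{HR}. Our contribution here is a separation estimate
at finite $N$ whose error terms are proportional to the separation itself. It
therefore applies to perturbations far below every power of $1/N$.

The paper is organized as follows. Section \ref{sec:prelim} collects notation and
known facts. Section \ref{sec:ito} derives an It\^o formula for the spectral
projections of two solutions, and Section \ref{sec:methods} defines the numerical
methods. The main results are stated in Section \ref{sec:main}, where the upper
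bound is proved. Section \ref{sec:example} constructs the example and proves the
lower bound. The appendix treats rank one perturbations.

\section{Matrix Stochastic Calculus}\label{sec:prelim}

\subsection{Norms and Overlaps}

Let $\Sym$ be the space of real symmetric $N\times N$ matrices. We write $\|A\|$
for the operator norm, $\|A\|_F$ for the Frobenius norm, and
\[
  \|A\|_1=\tfrac1N\tr|A|,\qquad \|A\|_2=N^{-1/2}\|A\|_F .
\]
Then $\|A\|_1\le\|A\|_2$ and $\|A\|_2^2\le\|A\|\,\|A\|_1$.

Let $X,Y\in\Sym$ have eigenvalues $x_1\le\dots\le x_N$ and $y_1\le\dots\le y_N$,
with orthonormal eigenvectors $u_i$ and $v_j$. Put
\[
  O_{ij}=\ip{u_i}{v_j},\qquad m_{ij}=O_{ij}^2,\qquad d_{ij}=x_i-y_j .
\]
The matrix $(m_{ij})$ is doubly stochastic. For all functions $f,g$ we have
$\ip{u_i}{(f(X)-g(Y))v_j}=(f(x_i)-g(y_j))O_{ij}$, and hence
\begin{equation}\label{eq:overlap}
  \|f(X)-g(Y)\|_F^2=\sum_{i,j}|f(x_i)-g(y_j)|^2m_{ij}.
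\end{equation}

\begin{definition}
For $1<p<\infty$ let $\mathcal W_p$ be the set of bounded, locally absolutely
continuous functions $a:\R\to\R$ with $a'\in L^p(\R)$.
\end{definition}

For $a\in\mathcal W_p$ we have $|a(x)-a(y)|\le\|a'\|_{L^p}|x-y|^\gamma$. By
\eqref{eq:overlap} and Jensen's inequality,
\begin{equation}\label{eq:holder}
  \|a(X)-a(Y)\|_2\le\|a'\|_{L^p}\|X-Y\|_2^\gamma .
\end{equation}
We also use the spectral averaging formula (\cite{SiWo}). For $X\in\Sym$, a unit
vector $v$ and a Borel function $f\ge0$,
\begin{equation}\label{eq:averaging}
  \int_\R\ip{v}{f(X+svv^T)v}\,ds=\int_\R f(x)\,dx .
\end{equation}

\subsection{The Matrix Equation}

From now on we drop the superscript $N$. As in \cite{SW}, let
$W_t=(G_t+G_t^T)/\sqrt{2N}$, where the entries of $G$ are independent standard
Brownian motions. Thus $W$ is $\sqrt{2/N}$ times a standard Brownian motion in
$(\Sym,\|\cdot\|_F)$, and for fixed vectors
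\begin{equation}\label{eq:cov}
  d\ip{u}{Wu'}\,d\ip{v}{Wv'}
  =\tfrac1N\bigl(\ip uv\ip{u'}{v'}+\ip u{v'}\ip{u'}v\bigr)dt .
\end{equation}
For bounded continuous $a$ and deterministic $X_0$, equation \eqref{eq:sde} has a
unique strong solution \cite{Ver}. It is unique in law and is a Markov process.
Its eigenvalues are almost surely distinct for all $t>0$ and satisfy Dyson's
equation
\begin{equation}\label{eq:dyson}
  dx_i=\Bigl(a(x_i)+\frac1N\sum_{j\ne i}\frac1{x_i-x_j}\Bigr)dt+\sqrt{2/N}\,dB_i
\end{equation}
with independent Brownian motions $B_i$. For $a=0$ see \cite[Section 4.3]{AGZ}. In
general the absence of collisions follows from Girsanov's theorem, and the drift
$a(X)$ is diagonal in the eigenbasis of $X$.

We will compare \eqref{eq:dyson} with the system of $\nu\le N$ particles
\begin{equation}\label{eq:ou}
  dz_i=\Bigl(-\mu z_i+\frac1N\sum_{j\ne i}\frac1{z_i-z_j}\Bigr)dt+\sqrt{2/N}\,dB_i,
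  \qquad z_i(0)=0,
\end{equation}
where $\mu>0$. It has a unique ordered strong solution \cite{CL}, distributed as the
eigenvalues of a $\nu\times\nu$ matrix Ornstein--Uhlenbeck process $U$. The norm
$\|U\|$ is at most twice the maximum of $|\ip v{Uv}|$ over a $\frac14$-net of the
sphere with at most $9^\nu$ points. Each $\ip v{Uv}$ is a scalar
Ornstein--Uhlenbeck process with rate $\mu$ and variance at most $1/(N\mu)$. The
Gaussian maximal inequality on time intervals of length $1/\mu$ gives
\begin{equation}\label{eq:oubound}
  \PP\Bigl(\sup_{t\le T}\max_i|z_i(t)|\ge\varrho\Bigr)
  \le C(1+\mu T)\,9^\nu e^{-cN\mu\varrho^2}
\end{equation}
with absolute constants $c,C>0$.

\section{It\^o Formula for Spectral Projections}\label{sec:ito}

Divide $\{1,\dots,N\}$ into classes and write $[i]$ for the class of $i$. Consider
the open set of matrices whose eigenvalues from different classes are distinct. On
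this set the projections $P_w(X)=\sum_{[i]=w}u_iu_i^T$ depend smoothly on $X$. Put
$h_{ij}=1$ if $[i]\ne[j]$ and $h_{ij}=0$ otherwise. We measure the separation of
$X$ and $Y$ by
\begin{equation}\label{eq:D}
  D=\sum_{i,j}h_{ij}m_{ij}=N-\sum_w\tr P_w(X)P_w(Y)
   =\frac12\sum_w\|P_w(X)-P_w(Y)\|_F^2 .
\end{equation}
Let $\alpha_{ii'}=1/(x_i-x_{i'})$ if $[i]\neq[i']$ and $\alpha_{ii'}=0$ otherwise,
and put $A^w_{ii'}=(1_{[i]=w}-1_{[i']=w})\alpha_{ii'}$. Define
$\tilde\alpha_{jj'}$ and $\tilde A^w_{jj'}$ in the same way from $Y$. Finally put
\[
  \Gamma_{iji'j'}=h_{i'j}+h_{ij'}-h_{ij}-h_{i'j'} .
\]

\begin{lemma}\label{lem:ito}
Let $X$ and $Y$ solve \eqref{eq:sde} with the same noise increments. While both
stay in the open set above, $dD=(b_1+b_2)\,dt+dM$, where
\begin{align*}
  b_1&=\frac1{2N}\sum_{i,j,i',j'}(\alpha_{ii'}-\tilde\alpha_{jj'})^2\,
        \Gamma_{iji'j'}\,m_{ij}m_{i'j'},\\
  b_2&=-\frac1N\sum_w\sum_{i,j,i',j'}A^w_{ii'}\tilde A^w_{jj'}\,
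        O_{ij}O_{i'j}O_{i'j'}O_{ij'},\\
  dM&=\sum_w\tr\Bigl(\bigl(P_w(X)-P_w(Y)\bigr)\,
        \bigl(P_w'(X)-P_w'(Y)\bigr)[dW]\Bigr).
\end{align*}
\end{lemma}

\begin{proof}
Locally $P_w(X)=\chi(X)$ with a smooth function $\chi$ that is constant near each
eigenvalue. The derivatives of $\chi(X)$ are given by the divided differences of
$\chi$. In particular
\[
  P_w'(X)[H]=\sum_{i,i'}A^w_{ii'}\ip{u_i}{Hu_{i'}}\,u_iu_{i'}^T ,
\]
so that $P_w'(X)[a(X)]=0$. It\^o's formula and \eqref{eq:cov} give
\[
  dP_w(X)=P_w'(X)[dW]
  +\frac1N\sum_{i,i'}\alpha_{ii'}^2\bigl(1_{[i']=w}-1_{[i]=w}\bigr)u_iu_i^T\,dt ,
\]
and
\[
  \tr\bigl(dP_w(X)\,dP_w(Y)\bigr)=\frac1N\sum_{i,j,i',j'}A^w_{ii'}\tilde A^w_{jj'}
  \bigl(m_{ij}m_{i'j'}+O_{ij}O_{i'j}O_{i'j'}O_{ij'}\bigr)dt .
\]
Insert these in the second expression of \eqref{eq:D}. We have
$\sum_wA^w_{ii'}\tilde A^w_{jj'}=\alpha_{ii'}\tilde\alpha_{jj'}\Gamma_{iji'j'}$, and
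$(m_{i'j'})$ is doubly stochastic. So the drift of $D$ is $b_2$ plus
\[
  \frac1N\sum_{i,j,i',j'}\Bigl(\alpha_{ii'}^2(h_{i'j}-h_{ij})
  +\tilde\alpha_{jj'}^2(h_{ij'}-h_{ij})
  -\alpha_{ii'}\tilde\alpha_{jj'}\Gamma_{iji'j'}\Bigr)m_{ij}m_{i'j'} .
\]
Symmetrizing in the two pairs $(i,j)$ and $(i',j')$ turns this sum into $b_1$. The
martingale part is read off from the last expression of \eqref{eq:D}.
\end{proof}

\begin{remark}\label{rem:sign}
If $h_{ij}=0$ or $h_{i'j'}=0$, then $\Gamma_{iji'j'}\ge0$ by the triangle
inequality. The negative part of $b_1$ is therefore quadratic in $D$. With three
or more classes the positive part contains terms linear in $D$. This is the source
of the instability in Section \ref{sec:example}.
\end{remark}

\section{fEMM and General Methods}\label{sec:methods}

\begin{definition}[fEMM on matrix level, \cite{SW}]
Let $\Delta t=T/n$ and $t_k=k\Delta t$. Put $\oX_0=X_0$ and
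\[
  \oX_t=\oX_{t_k}+a(\oX_{t_k})(t-t_k)+W_t-W_{t_k},\qquad t_k\le t\le t_{k+1}.
\]
\end{definition}

\begin{definition}\label{def:method}
A \emph{method with $n$ evaluations} uses a random variable $\zeta$ independent of
$W$. It successively chooses times $\tau_1,\dots,\tau_n\in[0,T]$, where $\tau_k$
is a measurable function of $(\zeta,W_{\tau_1},\dots,W_{\tau_{k-1}})$. Its output
$\widehat X\in\Sym$ is a measurable function of
$(\zeta,W_{\tau_1},\dots,W_{\tau_n})$. All these functions may depend on $a$, $N$,
$T$ and $X_0$. The set of these methods is denoted by $\mathcal M_n$.
\end{definition}

One evaluation reveals the whole matrix $W_{\tau_k}$, and arithmetic is free of
charge. The definition covers fEMM, implicit methods, step size control, and
Milstein-type methods that compute iterated integrals on a finer grid. The
\emph{strong error} of a method is $\E\|X_T-\widehat X\|_1$, as in \cite{SW}.

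\section{Convergence Results}\label{sec:main}

Throughout, $1<p<\infty$, $\kappa=1/(2p-1)$ and $\gamma=1-1/p$. Note that
$(1+\kappa)(1+\gamma)=2$.

\subsection{Strong Convergence of fEMM}

\begin{theorem}\label{thm:upper}
Let $a\in\mathcal W_p$. There is a constant $C$, depending only on $p$,
$\|a\|_\infty$ and $\|a'\|_{L^p}$, such that for all $N$, all $X_0\in\Sym$, all
$T>0$ and all $\Delta t\le1$,
\[
  \sup_{t\le T}\bigl(\E\|X_t-\oX_t\|_2^2\bigr)^{1/2}
  \le C\exp(CTN^\kappa)\,\Delta t^{\gamma/2}.
\]
\end{theorem}

In this subsection constants depend only on the quantities named in the theorem.
The proof rests on the following estimate.

\begin{lemma}\label{lem:wegner}
Let $a\in\mathcal W_p$, let $V\ge0$ be a Borel function in $L^p(\R)$ and let $v$ be a
unit vector. For every $X_0\in\Sym$ and $0<t\le N^{-\kappa}$,
\[
  \E\ip v{V(X_t)v}\le C\|V\|_{L^p}(N/t)^{1/(2p)} .
\]
\end{lemma}

\begin{proof}
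Put $\ell=\sqrt{t/N}$ and $H=vv^T$, and let $0\le s\le\ell$. The process
$X^s_r=X_r+(sr/t)H$, $r\le t$, starts at $X_0$ and satisfies
\[
  dX^s_r=a(X^s_r)\,dr+dW_r+g_r\,dr,\qquad g_r=\frac stH+a(X_r)-a(X^s_r).
\]
Lemma \ref{lem:rankone} gives $\|g_r\|_F\le\ell/t+C\ell^\gamma$. Since
$\ell^2\le N^{-1-\kappa}$,
\[
  \frac N2\int_0^t\|g_r\|_F^2\,dr\le1+CN^2\ell^{2(1+\gamma)}\le C .
\]
By Girsanov's theorem there is a probability density $\mathcal E_s$ under which
$W+\int g\,dr$ has the law of $W$. The last bound shows that
$\E\,\mathcal E_s^{p/(p-1)}\le C$. Let $f(A)=\ip v{V(A)v}$. Uniqueness in law gives
$\E f(X_t)=\E\,\mathcal E_sf(X_t+sH)$. By the inequalities of H\"older and Jensen,
\[
  \bigl(\E f(X_t)\bigr)^p\le C\,\E f(X_t+sH)^p\le C\,\E\ip v{V^p(X_t+sH)v}.
\]
Average over $s\in[0,\ell]$. By \eqref{eq:averaging} the right side becomes at most
$C\|V\|_{L^p}^p/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
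Let
\[
  V(x)=\sup_{y\ne x}\frac{|a(x)-a(y)|}{|x-y|}.
\]
The Hardy--Littlewood maximal theorem gives $\|V\|_{L^p}\le C$. The integral of the
bound in Lemma \ref{lem:wegner} over $(0,\tau)$ is $C(\tau N^\kappa)^{1-1/(2p)}$. We
can therefore choose $\tau=cN^{-\kappa}\le\frac14$ such that
\[
  F(r,A):=\E\Bigl[\int_0^rV(X_t)\,dt\Bigm|X_0=A\Bigr]
\]
satisfies $0\le F(r,A)\le\frac14I$ for all $r\le\tau$ and $A\in\Sym$.

The law of $W$ is invariant under orthogonal conjugation, so
$F(r,QAQ^T)=QF(r,A)Q^T$ for orthogonal $Q$. If $u$ is a unit eigenvector of $A$,
the choice $Q=I-2uu^T$ shows that $u$ is an eigenvector of $F(r,A)$.

Fix times $r_0<r_1\le r_0+\tau$ in $[0,T]$ and define the weight
\[
  \Psi_t=I+4F(r_1-t,X_t),\qquad r_0\le t\le r_1 .
\]
Then $I\le\Psi_t\le2I$ and $\Psi_{r_1}=I$. By the Markov property,
$\Psi_t+4\int_{r_0}^tV(X_r)dr$ is a martingale. The error $Z=X-\oX$ is adapted and
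has the bounded derivative
\[
  \dot Z_t=a(X_t)-a(\oX_t)+e_t,\qquad
  e_t=a(\oX_t)-a(\oX_{t_k})\quad(t_k<t<t_{k+1}).
\]
By \eqref{eq:holder} and $\E\|W_t\|_2^2\le2t$ we have
$\E\|e_t\|_2^2\le C\Delta t^\gamma$. Integration by parts yields
\begin{equation}\label{eq:parts}
  \E\tr Z_{r_1}^2=\E\tr(\Psi_{r_0}Z_{r_0}^2)
  +\E\int_{r_0}^{r_1}\Bigl(2\tr(\Psi_tZ_t\dot Z_t)-4\tr\bigl(V(X_t)Z_t^2\bigr)\Bigr)dt .
\end{equation}
Use the notation of Section \ref{sec:prelim} for the pair $X_t,\oX_t$. We have
$\Psi_tu_i=\psi_iu_i$ with $1\le\psi_i\le2$. Hence
\begin{align*}
  \tr\bigl(\Psi_tZ_t(a(X_t)-a(\oX_t))\bigr)
  &=\sum_{i,j}\psi_i\,d_{ij}\bigl(a(x_i)-a(y_j)\bigr)m_{ij}\\
  &\le2\sum_{i,j}V(x_i)\,d_{ij}^2\,m_{ij}=2\tr\bigl(V(X_t)Z_t^2\bigr).
\end{align*}
So the last term of \eqref{eq:parts} absorbs the contribution of
$a(X_t)-a(\oX_t)$. For $\phi(t)=\E\|Z_t\|_2^2$ we obtain
\[
  \phi(r_1)\le2\phi(r_0)+2\int_{r_0}^{r_1}\bigl(\phi(t)+C\Delta t^\gamma\bigr)dt .
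\]
Take the supremum over $r_1$ and use $\tau\le\frac14$. This gives
$\phi\le4\phi(r_0)+C\Delta t^\gamma$ on $[r_0,r_0+\tau]\cap[0,T]$. As $\phi(0)=0$,
iteration gives $\phi\le C4^{T/\tau}\Delta t^\gamma$ on $[0,T]$.
\end{proof}

\subsection{Optimality of the Exponent}

\begin{theorem}\label{thm:lower}
For each $p\in(1,\infty)$ there are a compactly supported $a\in\mathcal W_p$,
smooth on $\R\setminus\{0\}$, and deterministic diagonal matrices $X_0^N$ of norm
at most $2$, whose spectral distributions converge, with the following property.
For every $T>0$ there is $\delta>0$ such that, with
$n_N=\lfloor\exp(N^\kappa/\log^3N)\rfloor$,
\[
  \lim_{N\to\infty}\ \sup_{\widehat X\in\mathcal M_{n_N}}
  \PP\bigl(\|X^N_T-\widehat X\|_1<\delta\bigr)=0 .
\]
\end{theorem}

The proof is given in Section \ref{sec:example}. Let $n(N,\varepsilon)$ be the least
$n$ for which some method in $\mathcal M_n$ has strong error at most $\varepsilon$.
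The two theorems immediately give the following.

\begin{corollary}\label{cor:cost}
Fix $T>0$. For every $a\in\mathcal W_p$ and $\varepsilon>0$ we have
$n(N,\varepsilon)\le\exp(CN^\kappa)$, with $C$ independent of $N$ and $X_0$. For the
data of Theorem \ref{thm:lower} and $0<\varepsilon<\delta$,
\[
  \lim_{N\to\infty}\frac{\log\log n(N,\varepsilon)}{\log N}=\frac1{2p-1}.
\]
For the same data the strong error of fEMM satisfies
\[
  \lim_{N\to\infty}\lim_{\Delta t\to0}\E\|X_T^N-\oX_T^N\|_1=0,\qquad
  \liminf_{\Delta t\to0}\liminf_{N\to\infty}\E\|X_T^N-\oX_T^N\|_1\ge\delta .
\]
\end{corollary}

\begin{remark}
The drift in Theorem \ref{thm:lower} is H\"older continuous with exponent $\gamma$,
which can be arbitrarily close to $1$. The theorem concerns the strong error only.
It does not exclude a cheap approximation of the spectral distribution, which is
the sense in which the limits are interchanged in \cite{SW}.
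\end{remark}

\section{The Example}\label{sec:example}

We fix $p$ and $T$ and assume that $N$ is large. An event holds \emph{with high
probability} if its probability tends to one as $N\to\infty$.

\subsection{Drift and Initial Matrix}

For $L=8^{-j}$, $j=0,1,2,\dots$, put $\lambda(L)=L^{-1/p}/(j+1)$. Let $a_0$ be a
smooth odd function supported in $\{\frac12<|x|<3\}$ with
\[
  a_0(x)=-w-\Lambda(x-w)\qquad\text{for }|x-w|\le\tfrac14,\quad w\in\{\pm1,\pm2\}.
\]
The absolute constant $\Lambda$ is chosen in Lemma \ref{lem:confined}. The drift is
\begin{equation}\label{eq:drift}
  a(x)=\sum_{L=8^{-j}}\lambda(L)\,L\,a_0(x/L).
\end{equation}
The summands have disjoint supports, $a$ is continuous at $0$, and
$\|a'\|_{L^p}^p=\|a_0'\|_{L^p}^p\sum_j(j+1)^{-p}<\infty$. So $a\in\mathcal W_p$.

Only some of the scales will carry eigenvalues. Put $\sigma=\kappa/8$ and
\[
  L_0=1,\qquad L_k=8^{-2^{k+k_0}}\quad(1\le k\le K),
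\]
where $k_0$ is a fixed integer and $K=K(N)$ is the largest index for which this
number is at least $N^{-\sigma}$. Then $K\to\infty$, $K=O(\log\log N)$ and
$L_K<N^{-\sigma/2}$. Let $L_{K+1}$ be the smallest $L=8^{-j}$ with
$N\lambda(L)L^2\ge A\log N$. The absolute constant $A\ge2$ is chosen in Lemma
\ref{lem:growth}. Write
\[
  \lambda_k=\lambda(L_k),\qquad \nu_k=\lfloor N\lambda_kL_k^2\rfloor .
\]
We have $L_{K+1}^{2-1/p}\asymp N^{-1}\log^2N$. It follows that $L_{K+1}\ge1/N$ and
\begin{equation}\label{eq:lastlevel}
  \lambda_{K+1}\asymp N^\kappa(\log N)^{-1-2\kappa},\qquad
  \lambda_{K+1}L_{K+1}\ge cN^{-1/2+4\sigma}/\log N .
\end{equation}
Choose $k_0=k_0(p)$ large. Then, for large $N$ and $0\le k\le K$,
\begin{equation}\label{eq:lacunary}
  L_{k+1}\le L_k/8,\qquad\lambda_{k+1}\ge2\lambda_k,\qquad
  \lambda_{k+1}L_{k+1}^2\le\lambda_kL_k^2/16 .
\end{equation}
For $k\le K$ we have $\lambda_kL_k\ge N^{-\sigma}$. Together with
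\eqref{eq:lastlevel} and $4\sigma<\frac12$ this gives
\begin{equation}\label{eq:force}
  \lambda_kL_k\ge N^{-1/2+3\sigma}\log N\qquad(0\le k\le K+1).
\end{equation}

For $1\le k\le K+1$ and $w\in\{\pm1,\pm2\}$, the diagonal matrix $X_0$ has the
eigenvalue $wL_k$ with multiplicity $\nu_k$. If $N$ is odd it also has the simple
eigenvalue $2$. The remaining eigenvalues are divided equally between $-1$ and $1$.
The spectral distributions of these matrices converge, since
$\nu_k/N\to\lambda_kL_k^2$ for each fixed $k\ge1$ and $\nu_k/N\le16^{-k}$.

We call the interval with centre $wL_k$ and radius $L_k/16$ a \emph{well of level
$k$}. Its distance from every other well is at least $L_k/2$. A matrix is
\emph{confined} if, for every $i$, its $i$-th eigenvalue lies in the same well as the
$i$-th eigenvalue of $X_0$. A well of level $k\ge0$ then contains at most
$N\lambda_kL_k^2$ eigenvalues.

\subsection{Confinement of the Eigenvalues}

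The force of a large well on a small one is much greater than the drift in the
small well. The proof below uses the symmetry of the configuration to cancel it.

\begin{lemma}\label{lem:confined}
If $\Lambda$ is a large enough absolute constant, then with high probability $X_t$
is confined for all $t\le T$.
\end{lemma}

\begin{proof}
Let $N'=2\lfloor N/2\rfloor$ and $i^*=N'+1-i$. Put $\xi_i=x_i+x_{i^*}$ for
$i\le N'$, so that $\xi(0)=0$. Let $\vartheta$ be the minimum of $T$ and the first time
at which an eigenvalue reaches the boundary of its well or the Euclidean norm
$|\xi|$ reaches $N^\sigma$.

\emph{Approximate symmetry.} Before $\vartheta$ each $a(x_i)$ is a fixed decreasing
affine function of $x_i$. Since $a$ is odd, \eqref{eq:dyson} shows that the ordered
vectors $(x_i)_{i\le N'}$ and $(-x_{i^*})_{i\le N'}$ have the same drift function. For
odd $N$ this holds up to terms $O(1/N)$ caused by $x_N$. The drift function is minus
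the gradient of a convex function of ordered vectors. The difference of the two
vectors is $\xi$, so the drift of $|\xi|^2$ is at most
$4+CN^{-1}\sum_i|\xi_i|\le C$. Therefore $\E|\xi(\vartheta)|^2\le CT$, and
$|\xi(\vartheta)|<N^\sigma$ with high probability.

\emph{Forces between wells.} Let $x_i$ belong to the well with centre $wL_k$ and put
$\eta_i=x_i-wL_k$. Before $\vartheta$ the $\eta_i$ of this well solve \eqref{eq:ou}
with $\mu=\Lambda\lambda_k$ and with the additional drift
\[
  R_i=-w\lambda_kL_k+\frac1N\sum_{j\text{ in other wells}}\frac1{x_i-x_j}.
\]
By \eqref{eq:lacunary} the levels $l\ge k$ contain at most $8N\lambda_kL_k^2$
eigenvalues. They contribute at most $16\lambda_kL_k$ to $|R_i|$. In a level $l<k$ we
pair $j$ with $j^*$ and use
\[
  \Bigl|\frac1{x_i-x_j}+\frac1{x_i-x_{j^*}}\Bigr|
  =\frac{|2x_i-\xi_j|}{|x_i-x_j|\,|x_i-x_{j^*}|}\le\frac{4(5L_k+|\xi_j|)}{L_l^2}.
\]
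Level $l$ has at most $2N\lambda_lL_l^2$ pairs, and $L_l\ge N^{-\sigma}$. These levels,
including the unpaired eigenvalue, contribute at most
\[
  40L_k\sum_{l<k}\lambda_l+CN^{2\sigma-1/2}|\xi|+C/N .
\]
By \eqref{eq:lacunary} and \eqref{eq:force} we obtain $|R_i|\le60\lambda_kL_k$ for
large $N$.

\emph{Comparison.} Let $z$ solve \eqref{eq:ou} for the indices of this well, with the
same Brownian motions. For $0<t<\vartheta$ the differences $f_i=\eta_i-z_i$ satisfy
\[
  \dot f_i=-\Lambda\lambda_kf_i+R_i
  -\frac1N\sum_{j\neq i}\frac{f_i-f_j}{(\eta_i-\eta_j)(z_i-z_j)} .
\]
The denominators are positive and $f(0)=0$. Looking at an index where $|f_i|$ is
maximal, we find $\max_i|f_i|\le60L_k/\Lambda$. Apply \eqref{eq:oubound} with
$\varrho=L_k/32$ and $\nu\le N\lambda_kL_k^2$. For a large absolute $\Lambda>1920$, the
probability that some $|z_i|$ reaches $L_k/32$ before time $T$ is at most
\[
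  C(1+\Lambda\lambda_kT)\exp(-N\lambda_kL_k^2)=O(1/N).
\]
There are $O(\log\log N)$ wells. So with high probability all wells satisfy
$|\eta_i|\le L_k/32+60L_k/\Lambda<L_k/16$ up to time $\vartheta$. Neither stopping
condition is then met, and $\vartheta=T$.
\end{proof}

\subsection{Separation of the Eigenspaces}

For a level $1\le k\le K+1$ we use five classes. Put $[i]=w$ if the $i$-th
eigenvalue of $X_0$ equals $wL_k$, where $w\in\{\pm1,\pm2\}$, and put $[i]=0$ for
all other indices. Let $D^k$ be the quantity \eqref{eq:D} for these classes. Let
$b=b_1+b_2$ be its drift from Lemma \ref{lem:ito}, and let $q=d\langle M\rangle/dt$.

\begin{lemma}\label{lem:estimate}
There are absolute constants $c_0,c_1,C_1>0$, independent of $A$, with the following
property. Let $X,Y$ be confined, let $N$ be large and let $D^k\le c_0\nu_k$. Then there
is a number $S=S(X,Y)\le C_1N$ such that
\[
  b\ge c_1\lambda_kS,\qquad q\le C_1\lambda_k\frac{D^kS}{\nu_k},\qquad S\ge c_1D^k .
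\]
If $k\le K$, then also $S\ge c_1L_k^2L_{k+1}^2D^{k+1}$.
\end{lemma}

\begin{proof}
We omit the index $k$. Constants in this proof are absolute. We take
$c_0\le\frac12$ and note that $\nu\le N\lambda L^2\le2\nu$. For $w\ne0$ the pairs with
$[i]=[j]=w$ have total $m$-mass at least $\nu-D\ge\nu/2$. Let $s_w$ be the
$m$-weighted mean of $d_{ij}$ over these pairs, so that $|s_w|\le L/8$. Put $s=s_1$ and
\[
  \omega_{ij}=\frac{L^2}{(L+|x_i|)^2(L+|y_j|)^2},\qquad
  S=\sum_{i,j}\omega_{ij}(d_{ij}-s)^2m_{ij}.
\]
The shift $s$ is needed because adding a scalar to $Y$ does not move its
eigenspaces. Since $\omega_{ij}(d_{ij}-s)^2\le C$, we have $S\le CN$.

\emph{Step 1: lower bounds for $S$.} If $h_{ij}=1$, then one of $x_i,y_j$ lies in a
well of level $k$, and $|d_{ij}|\ge L/2$. Hence $|d_{ij}-s|\ge\frac34|d_{ij}|$ and
$(L+|x_i|)(L+|y_j|)\le CL|d_{ij}|$. This gives $S\ge cD$.

Now let $k\le K$. There are at most eight indices $r$ such that $r$ and $r+1$ lie in
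different classes of level $k+1$. Every pair counted in $D^{k+1}$ satisfies
$i\le r<j$ or $j\le r<i$ for one of them. For each $r$ these two sets of pairs have
equal mass, because $m$ is doubly stochastic. So for some $r$ both have mass at least
$D^{k+1}/16$. On the first set $d_{ij}\le-L_{k+1}/2$, and on the second
$d_{ij}\ge L_{k+1}/2$. On one of them we therefore have $|d_{ij}-s|\ge L_{k+1}/2$. As
$\omega_{ij}\ge cL^2$, we get $S\ge cL^2L_{k+1}^2D^{k+1}$.

\emph{Step 2: the term $b_1$.} We have $|\alpha|,|\tilde\alpha|\le2/L$. By Remark
\ref{rem:sign}, the negative summands of $b_1$ add up to at least $-CD^2/(NL^2)$. Of
the other summands we keep those with $[i']=[j']=w\ne0$ and $[i],[j]\ne w$. For these,
$\Gamma_{iji'j'}\ge1$ and
\[
  (\alpha_{ii'}-\tilde\alpha_{jj'})^2
  =\frac{(d_{ij}-d_{i'j'})^2}{(x_i-x_{i'})^2(y_j-y_{j'})^2}
  \ge\frac c{L^2}\,\omega_{ij}(d_{ij}-d_{i'j'})^2 .
\]
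Jensen's inequality in $(i',j')$ gives
\begin{equation}\label{eq:b1}
  b_1\ge c\lambda S_0-\frac{CD^2}{NL^2},\qquad
  S_0=\sum_{w\ne0}\ \sum_{[i],[j]\ne w}\omega_{ij}(d_{ij}-s_w)^2m_{ij}.
\end{equation}
We claim that $S\le CS_0$. For $w\notin\{0,1\}$ the pairs with $[i]=[j]=w$ occur in the
part of $S_0$ that belongs to $s_1$, and they have $\omega_{ij}\ge c/L^2$. Jensen's
inequality gives $\nu(s_w-s)^2/L^2\le CS_0$. By \eqref{eq:lacunary},
\[
  \sum_i(L+|x_i|)^{-4}\le\frac{C\nu}{L^4}+CN\sum_{l<k}\frac{\lambda_l}{L_l^2}
  \le\frac{C\nu}{L^4},
\]
and the same holds for $Y$. Hence $\sum_{i,j}\omega_{ij}m_{ij}\le C\nu/L^2$. For every
pair $(i,j)$ there is $w\ne0$ with $[i],[j]\ne w$, and
$(d_{ij}-s)^2\le2(d_{ij}-s_w)^2+2(s_w-s)^2$. Summing proves the claim.

\emph{Step 3: the term $b_2$.} For $w\ne0$ let $\mathcal C_w$ be the circle with centre
$wL$ and radius $L/4$. Then
\[
  A^w_{ii'}=\frac1{2\pi\mathrm i}\oint_{\mathcal C_w}\frac{dz}{(z-x_i)(z-x_{i'})},
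  \qquad A^0=-\sum_{w\ne0}A^w,
\]
and likewise for $\tilde A^w$. In the sum defining $b_2$, fix the classes of the four
indices. Only choices with $[i]\ne[i']$ contribute. For fixed points on the two
contours, the sum over the indices is the trace of a product of four diagonal matrices
of norm at most $C/L$ and four blocks of $O$ or $O^T$. At least one of the blocks
$([i],[j])$ and $([i'],[j])$ joins different classes. The same is true of
$([i],[j'])$ and $([i'],[j'])$. A block joining different classes has Frobenius norm at
most $\sqrt D$, and every block has operator norm at most $1$. So the trace is at most
$CD/L^4$ in absolute value, and $|b_2|\le CD/(NL^2)$.

Combining this with Step 2,
\[
  b\ge c\lambda S-C\lambda D\,\frac{D+1}\nu .
\]
Since $S\ge cD$, the second term is absorbed by the first if $c_0$ is small and $\nu$ is
large.

\emph{Step 4: the quadratic variation.} Let $w\ne0$ and write $R_X(z)=(z-X)^{-1}$. The
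circle $\mathcal C_w$ encloses exactly the eigenvalues of class $w$, both for $X$ and for
$Y+s$. Therefore
\[
  \bigl(P_w'(X)-P_w'(Y)\bigr)[H]=\frac1{2\pi\mathrm i}\oint_{\mathcal C_w}
  \bigl(R_XHR_X-R_{Y+s}HR_{Y+s}\bigr)\,dz .
\]
On $\mathcal C_w$ we have $|z-x_i|\ge c(L+|x_i|)$ and $|z-y_j-s|\ge c(L+|y_j|)$. So both
resolvents have norm at most $C/L$, and \eqref{eq:overlap} gives
$\|R_X-R_{Y+s}\|_F^2\le CS/L^2$. Thus $P_w'(X)-P_w'(Y)$ has norm at most $C\sqrt S/L$
as an operator on $(\Sym,\|\cdot\|_F)$. The same follows for $w=0$ because the
projections add up to $I$. The formula for $dM$ now gives $q\le CDS/(NL^2)$.
\end{proof}

The factor $1/\nu_k$ in the bound for $q$ turns the positive drift into exponential
growth with high probability, however small the initial separation is.

\begin{lemma}\label{lem:growth}
There are absolute constants $A$ and $C_2$ with the following property. Let
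$1\le k\le K+1$, let $t_*\ge0$ be deterministic and let $\vartheta\in[t_*,T]$ be a
stopping time. Let $0\le\varepsilon\le c_0\nu_k$ and $0<\rho\le c_0\nu_k$, with
$\varepsilon=0$ if $k=K+1$. Suppose that on $[t_*,\vartheta)$
\begin{enumerate}
\item $X$ and $Y$ are confined and solve \eqref{eq:sde} with the same noise increments,
\item $L_k^2L_{k+1}^2D_t^{k+1}\ge\varepsilon$, if $k\le K$.
\end{enumerate}
Suppose also that $D^k_{t_*}+\varepsilon\ge\rho$ on $\{\vartheta>t_*\}$. Put
\[
  \theta=\frac{C_2}{\lambda_k}\log\frac{4c_0\nu_k}\rho .
\]
Then, outside an event of probability $O(N^{-2})$, we have
$D^k_t\ge\frac12c_0\nu_k$ for all $t\in[t_*+\theta,\vartheta)$.
\end{lemma}

\begin{proof}
We omit $k$ again. Put $r=\lfloor c_1\nu/(4C_1)\rfloor$ and $C_2=4/c_1^2$. Choose $A$ so
large that $r\ge3\log N$ at every level.

While $D<c_0\nu$, Lemma \ref{lem:estimate} gives
$S\ge\frac12c_1(D+\varepsilon)$. The drift of $(D+\varepsilon)^{-r}$ is then
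\[
  -\frac r{(D+\varepsilon)^{r+1}}\Bigl(b-\frac{(r+1)q}{2(D+\varepsilon)}\Bigr)
  \le-\frac{rc_1\lambda S}{2(D+\varepsilon)^{r+1}}
  \le-\frac{r\lambda}{C_2}(D+\varepsilon)^{-r}.
\]
So $e^{r\lambda(t-t_*)/C_2}(D_t+\varepsilon)^{-r}$, stopped at $\vartheta$ and at the first
time when $D\ge c_0\nu$, is a nonnegative local supermartingale. If $\varepsilon=0$,
localization shows in particular that $D$ does not reach $0$ before then. By Markov's
inequality, the probability that neither stopping has occurred by time $t_*+\theta$ is
at most
\[
  (2c_0\nu/\rho)^r e^{-r\lambda\theta/C_2}=2^{-r}\le N^{-2}.
\]

From the first time when $D\ge c_0\nu$ onwards, consider $g=(1-D/(c_0\nu))_+$, which
starts at $0$. The drift of $g^r$ vanishes where $g=0$. Elsewhere it is at most
\[
  rg^{r-2}\,\frac{\lambda S}{c_0\nu}\Bigl(-c_1g+\frac{C_1r}{2\nu}\Bigr)
  \le rg^{r-2}\,\frac{c_1\lambda S}{c_0\nu}\Bigl(\frac18-g\Bigr)\le CN^28^{-r},
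\]
because $\lambda\le N$ and $S\le C_1N$. By optional stopping, $g$ reaches $\frac12$ before
$\vartheta$ with probability at most $CTN^24^{-r}=O(N^{-2})$.
\end{proof}

\subsection{An Unobserved Perturbation}

Put
\[
  E=N^\kappa/\log^3N,\qquad t_0=e^{-E},\qquad \tau=t_0/\lceil e^{2E}\rceil .
\]
Divide $[0,t_0]$ into $\lceil e^{2E}\rceil$ intervals of length $\tau$, and let $J$ be one
of them. Let $\psi$ be the tent function supported on $J$ with slopes $\pm1$, so that
$\int\psi\,dt=\tau^2/4$. Let $e,e'$ be unit eigenvectors of $X_0$ with eigenvalues
$L_{K+1}$ and $2L_{K+1}$, and put $H=e\,e'^T+e'e^T$. For an integer $l\ge0$ let
\[
  W^{(l)}=W+l\psi H .
\]
The squared Cameron--Martin norm of this shift is $Nl^2\tau$. So for fixed $l$ the laws
of $W^{(l)}$ and $W$ are equivalent, and their total variation distance tends to zero.
Let $X^{(l)}$ be the solution of \eqref{eq:sde} driven by $W^{(l)}$ and started at $X_0$.

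\begin{lemma}\label{lem:separate}
There is $\delta=\delta(p,T)>0$ such that for all fixed $l<l'$ we have
$\|X_T^{(l)}-X_T^{(l')}\|_1\ge2\delta$ with high probability, uniformly in $J$.
\end{lemma}

\begin{proof}
Write $X=X^{(l)}$ and $Y=X^{(l')}$. By Lemma \ref{lem:confined} and the total variation
estimate, both are confined on $[0,T]$ with high probability. After time $t_0$ they have
the same noise increments.

\emph{The initial separation.} Put $\eta=t_0^{1/4}$, which is smaller than every power of
$1/N$. With high probability $X_t$ and $Y_t$ stay within Frobenius distance $\eta$ of $X_0$
for $t\le t_0$. The function $a$ is affine near each well. So on this ball the matrix
functions $a(\cdot)$ and $P_w(\cdot)$ are contour integrals of resolvents. As
$L_{K+1}\ge1/N$, their first two derivatives are bounded by $N^C$.

The process $Z=Y-X-(l'-l)\psi H$ satisfies $Z_0=0$ and $\dot Z=a(Y)-a(X)$. Gronwall's
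inequality gives $\|Z_t\|_F\le N^C\tau^2$ on $[0,t_0]$. The derivative of $a(\cdot)$ at
$X_0$ in the direction $H$ is
\[
  \frac{a(2L_{K+1})-a(L_{K+1})}{L_{K+1}}\,H=-\lambda_{K+1}H .
\]
Integrating $\dot Z$ and using $\psi(t_0)=0$, we find
\[
  Y_{t_0}-X_{t_0}=-\tfrac14(l'-l)\lambda_{K+1}\tau^2H+O(N^C\eta\tau^2).
\]
For the classes of level $K+1$ we have $P_2'(X_0)[H]=H/L_{K+1}$. Hence
$\|P_2(Y_{t_0})-P_2(X_{t_0})\|_F\ge2\tau^2$ for large $N$, and
\[
  D^{K+1}_{t_0}\ge\tau^4\ge e^{-13E}.
\]

\emph{The smallest scale.} Apply Lemma \ref{lem:growth} with $k=K+1$, $t_*=t_0$ and
$\rho=e^{-13E}$. Here and below, $\vartheta$ is the first time after $t_*$ at which a
hypothesis of that lemma fails, or $T$ if there is none. By \eqref{eq:lastlevel} the
waiting time is
\[
  \theta_{K+1}\le CE/\lambda_{K+1}\le C(\log N)^{2\kappa-2},
\]
which tends to zero because $\kappa<1$. With high probability
$D^{K+1}_t\ge\frac12c_0\nu_{K+1}$ on $[t_0+\theta_{K+1},T]$.

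\emph{The cascade.} Let $k\le K$ and suppose that $D^{k+1}_t\ge\frac12c_0\nu_{k+1}$ on
$[t_*,T]$. Apply Lemma \ref{lem:growth} with
$\varepsilon=\rho=\frac12c_0\nu_{k+1}L_k^2L_{k+1}^2$. Outside an event of probability
$O(N^{-2})$ we get $D^k_t\ge\frac12c_0\nu_k$ on $[t_*+\theta_k,T]$. Since $\nu_k\le N$ and
$\nu_{k+1}\ge NL_{k+1}^2/2$,
\[
  \theta_k\le\frac{C_2}{\lambda_k}\log\bigl(16L_{k+1}^{-6}\bigr)
  \le C\,\frac{\log(1/L_k)}{\lambda_k}\le CL_k^{1/p}\log^2(1/L_k).
\]
For $k=K$ the second inequality uses $L_{K+1}\ge1/N$ and $L_K<N^{-\sigma/2}$. The constant
depends only on $p$, and the right side is summable in $k$. Choose $k_1=k_1(p,T)\ge1$ such
that $\sum_{k=k_1}^K\theta_k\le T/2$ for all $N$. After $O(\log\log N)$ steps we conclude
that $D_T^{k_1}\ge\frac12c_0\nu_{k_1}$ with high probability. By \eqref{eq:overlap},
\[
  \|X_T-Y_T\|_2^2\ge\frac{L_{k_1}^2D_T^{k_1}}{4N}\ge\frac{c_0\lambda_{k_1}L_{k_1}^4}{16}.
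\]
Confined matrices satisfy $\|X_T-Y_T\|\le5$. So the assertion holds with
$\delta=c_0\lambda_{k_1}L_{k_1}^4/160$. None of the estimates depends on $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the drift \eqref{eq:drift}, the matrices $X_0$ above, and $\delta$ from Lemma
\ref{lem:separate}. Consider a method with at most $e^E$ evaluations, and let $\pi$ be the
probability that its error is less than $\delta$. Each run evaluates $W$ in the interior of
at most $e^E$ of the $\lceil e^{2E}\rceil$ intervals. So there is a deterministic interval
$J$ whose interior is avoided with probability at least $1-e^{-E}$.

Fix an integer $m$ and run the method on $W^{(1)},\dots,W^{(m)}$ with the same $\zeta$. If
the run on $W$ avoids the interior of $J$, then by induction all these runs choose the same
times and see the same values. They therefore return the same output. By Lemma
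\ref{lem:separate} the matrices $X_T^{(1)},\dots,X_T^{(m)}$ have mutual distances at least
$2\delta$ with high probability. So with high probability at most one of the $m$ runs has
error less than $\delta$.

On the other hand, by the total variation estimate, each run has error less than $\delta$
with probability $\pi+o(1)$. Hence $\pi\le1/m+o(1)$, uniformly over all methods. Since $m$ is
arbitrary, the theorem follows.
\end{proof}

\section{Conclusions}

For additive noise and bounded drifts with derivative in $L^p$, the worst-case number of
Brownian evaluations needed for a fixed small strong error is
$\exp(N^{1/(2p-1)+o(1)})$, and fEMM attains this exponent. The noise makes every matrix
model well posed, but once the Lipschitz condition is weakened to a Sobolev condition it
does not keep the cost polynomial in $N$. In the example the eigenvalues stay in their
wells, and the error is carried by the eigenspaces.

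The lower bound uses a specially chosen drift and initial matrix, and the two bounds for
$\log n(N,\varepsilon)$ differ by a factor $\log^3N$. We have not treated multiplicative
noise, a matching upper bound for general H\"older drifts, or a lower bound for scalar
initial values.

\appendix
\section{Rank One Perturbations}

Schatten norm estimates for functions of perturbed operators are developed in \cite{AP}. We
give a direct proof of the version needed in Lemma \ref{lem:wegner}.

\begin{lemma}\label{lem:rankone}
Let $a\in\mathcal W_p$, $X\in\Sym$ and $s\ge0$, and let $v$ be a unit vector. Then
\[
  \|a(X+svv^T)-a(X)\|_F\le C_p\|a'\|_{L^p}\,s^\gamma ,
\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Assume $s>0$ and $\|a'\|_{L^p}=1$, and put $Y=X+svv^T$. By \eqref{eq:overlap} we have
$\sum d_{ij}^2m_{ij}=s^2$, and we must bound $\sum|a(x_i)-a(y_j)|^2m_{ij}$. The pairs with
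$|d_{ij}|>s$ contribute at most $s^{2\gamma-2}s^2=s^{2\gamma}$.

Let $r=2^{-l}s$ with $l\ge0$, and consider the pairs with $r/2<|d_{ij}|\le r$. Assign each
of them to one interval $I_k=[(k-1)r,(k+1)r]$, $k\in\mathbb Z$, that contains both $x_i$ and
$y_j$. Let $M_k$ be the $m$-mass assigned to $I_k$. Then $\sum_kM_k\le4s^2/r^2$. For
$z=kr+\mathrm ir$ the matrix $(z-X)^{-1}-(z-Y)^{-1}$ has rank at most one and norm at most
$2/r$. Hence \eqref{eq:overlap} gives
\[
  \frac4{r^2}\ge\sum_{i,j}\frac{d_{ij}^2\,m_{ij}}{|z-x_i|^2|z-y_j|^2}\ge\frac{M_k}{16r^2},
\]
that is, $M_k\le64$.

Put $\beta_k=\|a'\|_{L^p(I_k)}$, so that $\beta_k\le1$ and $\sum_k\beta_k^p\le2$. The pairs
assigned to $I_k$ satisfy $|a(x_i)-a(y_j)|\le r^\gamma\beta_k$. With $\bar p=\max(p,2)$,
H\"older's inequality bounds the contribution of the scale $r$ by
\[
  r^{2\gamma}\sum_kM_k\beta_k^2
  \le r^{2\gamma}\Bigl(\sum_kM_k\beta_k^{\bar p}\Bigr)^{2/\bar p}
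     \Bigl(\sum_kM_k\Bigr)^{1-2/\bar p}
  \le Cs^{2\gamma}\Bigl(\frac rs\Bigr)^{4/\bar p-2/p}.
\]
The last exponent is positive for $1<p<\infty$, so the sum over $l$ converges.
\end{proof}

\end{document}
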